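# A Short Proof of a Corrected Robustness Comparison of Ensemble Kalman Filters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lei, Bickel and Snyder compared the stochastic and the deterministic ensemble Kalman filter by the sensitivity of their updated densities to outliers. Their setting is one large-ensemble update of a fully observed state, with a standard Gaussian forecast contaminated by a second Gaussian. We give a short proof of their main theorem, in corrected form. The proof rests on one identity for characteristic functions that serves both filters.

The stochastic filter is the less sensitive one when the outliers are sufficiently remote or dispersed. For any fixed nontrivial contamination, the ratio of its sensitivity to that of the deterministic filter vanishes with the observation error. Some clauses of the original statement are false as written. For instance, the stochastic sensitivity does not diverge for accurate observations in dimension one. We give counterexamples and determine when these clauses hold.

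## 1. Introduction

An ensemble Kalman filter (EnKF; Evensen 1994) moves a forecast ensemble so that its mean and covariance follow the Kalman formulas. The stochastic version uses perturbed observations (Houtekamer and Mitchell 1998), and the deterministic version uses a matrix square root (Tippett et al. 2003). Their large-ensemble limits agree for a Gaussian forecast, but not in general.

Lawson and Hansen (2004) examined the difference by experiment. Lei et al. (2010, hereafter LBS) measured it by the Gâteaux derivative of the updated density under contamination of the forecast. Their main result, Theorem 2,¹ favors the stochastic filter for remote outliers, for dispersed outliers, and for accurate observations. Later work treats the accuracy of the EnKF near Gaussian distributions (Carrillo et al. 2022), the distributions for which it is exact (Jorgensen and Marzouk 2025), and its long-time approach to Gaussianity (Hoffmann et al. 2026).

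The only earlier argument for the comparison theorem that we know is the sketch in Appendix B of LBS. It differentiates the two mixture densities separately, squares and integrates the results, and expands the integrals along a ray of outlier positions. It then appeals to compactness, and leaves the other two regimes to a repetition of the calculation.

We instead divide the characteristic function of the forecast by that of the Gaussian with the same mean and covariance. Either filter acts on this quotient by a linear change of argument. Without contamination the quotient is constant, so the derivative of that linear map never appears. This shortens the proof in three ways:

- One differentiation handles both filters, and no derivative of a matrix square root or a determinant is computed.
- The cross integrals between mixture components need not be evaluated.
- Remote and dispersed outliers are covered by a single estimate, which is uniform in their direction.

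Beyond calculus and linear algebra, the only tool is Plancherel's formula. No result of LBS is used.

The theorem cannot be proved exactly as LBS state it, because some of its clauses are false. We prove all three parts in their setting, in every dimension, with only the changes that counterexamples force. The ranking of the two filters is unaffected.

Section 2 defines the filters. Section 3 states the results and relates them to the original theorem, and Section 4 gives the counterexamples. The full proof is in Appendices A and B.

¹ Statements and numbers refer to the authors' manuscript listed in the references.

## 2. Ensemble Kalman filters

### a. The Kalman filter

A state $x\in\mathbb R^p$ is observed as $y=x+\epsilon$, where $\epsilon\sim N(0,R)$ is independent of $x$ and $R$ is positive definite.² The forecast $x^{\rm f}$ has distribution $F_r$, with mean $\mu_r$ and positive definite covariance $P_r$. The index $r$ will be the amount of contamination. The Kalman gain, updated mean and updated covariance are

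$$
K_r=I-R(P_r+R)^{-1},\qquad \mu_r^{\rm a}=(I-K_r)\mu_r+K_ry,\qquad P_r^{\rm a}=(I-K_r)P_r=K_rR. \tag{1}
$$

² The observation matrix is the identity, as in the robustness criterion and the proofs of LBS.

### b. The large-ensemble updates

The comparison concerns the distributions, for given $y$, of

$$
x_{\rm s}^{\rm a}=(I-K_r)x^{\rm f}+K_r(y+\epsilon'), \tag{STO}
$$

$$
x_{\rm d}^{\rm a}=\mu_r^{\rm a}+A_r(x^{\rm f}-\mu_r),\qquad A_r=(P_r^{\rm a})^{1/2}UP_r^{-1/2}. \tag{DET}
$$

Here $\epsilon'\sim N(0,R)$ is independent of $x^{\rm f}$, and $U$ is an arbitrary fixed orthogonal matrix. We write $f_{{\rm s},r}(x|y)$ and $f_{{\rm d},r}(x|y)$ for the two densities. By construction, both rules turn an input $N(\mu_r,P_r)$ into $N(\mu_r^{\rm a},P_r^{\rm a})$.

## 3. Comparing the two filters

### a. The contaminated model and some intuition

Let

$$
F_r=(1-r)N(0,I)+rN(t,S),
$$

where $S$ is positive definite. Then

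$$
\mu_r=rt,\qquad P_r=I+r\Gamma-r^2tt^{\rm T},\qquad\text{where }\ \Gamma=tt^{\rm T}+S-I. \tag{2}
$$

At $r=0$ we use the notation

$$
K=(I+R)^{-1},\qquad B=I-K=KR=RK,\qquad C=B^{1/2},\qquad A=CU.
$$

We write $|\cdot|$ for Euclidean length, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Note that $\|A\|_2=\|C\|_2<1$.

At $r=0$ the stochastic filter multiplies the forecast by $C^2$, and the deterministic filter multiplies it by $CU$. In units of the updated spread $C$, these factors become the contraction $C$ and the isometry $U$. Thus only the stochastic filter draws an outlier toward the rest of the ensemble on this scale.

### b. The robustness criterion

Following LBS, who build on Hampel et al. (1986), define the sensitivities

$$
J_j=E_y\int\Big(\frac{\partial}{\partial r}f_{j,r}(x|y)\Big|_{r=0}\Big)^2dx,\qquad j\in\{{\rm s},{\rm d}\},\quad y\sim N(0,I+R).
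$$

They can be expressed through the two functions

$$
w(z)=\exp\{it^{\rm T}z-\tfrac12z^{\rm T}(S-I)z\},\qquad q(z)=it^{\rm T}z-\tfrac12z^{\rm T}\Gamma z .
$$

Here $w$ is the characteristic function of $N(t,S)$ divided by that of $N(0,I)$, and $1+q$ is its second-order Taylor polynomial.

**Proposition 1.** *Let $Z\sim N(0,\frac12I)$, $\kappa=\det(4\pi B)^{1/2}$ and $Q=\frac12\|C\Gamma K^{1/2}\|_F^2$. Then*

$$
\kappa J_{\rm s}=Q+E|w(CZ)-1|^2, \tag{3}
$$

$$
\kappa J_{\rm d}=Q+E|w(Z)-1-q(Z)+q(AZ)|^2. \tag{4}
$$

*Proof.* This is shown in Appendix A. □

The common term $Q$ is the cost of the error in the gain. The deterministic filter carries the extra polynomial $q(AZ)-q(Z)$, which grows with the outliers.

### c. Analytical results

A *ray* means $t=\lambda t_0$, $S=\lambda S_0$ or $R=R_0/\lambda$ with $\lambda\to\infty$, where $t_0\ne0$ and $S_0,R_0$ are positive definite. Unless a ray is specified, limits are unrestricted. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually lies between two positive constants.

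**Theorem 2.** *In the model above, the following hold for every $p\ge1$ and every orthogonal $U$.*

*(i) Fix $R$ and $S$, and let $|t|\to\infty$. Then $J_{\rm s}\to\infty$ and*

$$
0<\liminf J_{\rm s}/J_{\rm d}\le\limsup J_{\rm s}/J_{\rm d}<1 .
$$

*Along every ray the ratio has a limit.*

*(ii) Fix $R$ and $t$, and let $\|S\|_2\to\infty$. Then $J_{\rm s}\to\infty$ and $\limsup J_{\rm s}/J_{\rm d}<1$. Along any such sequence of matrices,*

$$
\liminf J_{\rm s}/J_{\rm d}>0\quad\Longleftrightarrow\quad\liminf\|S\|_2^4\det S>0 .
$$

*Along every ray the ratio has a limit in $(0,1)$.*

*(iii) Fix $(t,S)\ne(0,I)$, put $M=\Gamma^2+tt^{\rm T}$, and let $\|R\|_2\to0$. Then*

$$
\frac{J_{\rm s}}{J_{\rm d}}\to0,\qquad J_{\rm d}\to\infty,\qquad J_{\rm s}\sim\frac{\operatorname{tr}(RM)}{2\det(4\pi R)^{1/2}}. \tag{5}
$$

*Along a ray, $J_{\rm s}\to\infty$ if and only if $p\ge3$. In the unrestricted limit, $J_{\rm s}\to\infty$ if and only if $p\ge3$ and $\operatorname{rank}M\ge2$.*

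*Proof.* This is shown in Appendix B. □

By (i) and (ii), neither filter has bounded sensitivity, and for wild outliers the deterministic filter is worse by at least a fixed factor. By (iii), for a fixed nontrivial contamination the factor grows without bound as the observation becomes exact.

**Remark 3.** Proposition 1 also covers uninformative observations, the subject of Theorem 3 of LBS. Fix $(t,S)\ne(0,I)$ and let $\|R^{-1}\|_2\to0$. Then $C\to I$ and $Q\to0$. Since $|w(Cz)|^2e^{-|z|^2}=\exp\{-z^{\rm T}(CSC+K)z\}$ and $CSC+K\to S$, dominated convergence gives

$$
\frac{J_{\rm d}}{J_{\rm s}}\to\frac{E|w(Z)-1-q(Z)+q(UZ)|^2}{E|w(Z)-1|^2}.
$$

This limit equals 1 if $U=I$. It tends to infinity along a ray with $Ut_0\ne t_0$ or $U^{\rm T}S_0U\ne S_0$, because $E|q(UZ)-q(Z)|^2$ then diverges while $E|w(Z)|^2=(\det S)^{-1/2}$ stays bounded.

### d. Connection to the original theorem

In (i) and (ii), LBS assert that $J_{\rm s}\to\infty$ and $0<\lim J_{\rm s}/J_{\rm d}<1$. In (iii) they assert, for all $t$ and $S$, that $J_{\rm s}\to\infty$ and $J_{\rm s}/J_{\rm d}\to0$. Theorem 2 makes four corrections.

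1. In (i) and (ii) the limit of the ratio can depend on the direction when $p\ge2$. Upper and lower limits are therefore needed in general.
2. In (ii) the ratio can tend to zero if $S$ degenerates in some directions while it grows in others.
3. In (iii) the case $(t,S)=(0,I)$ must be excluded, since then $F_r$ does not depend on $r$ and $J_{\rm s}=J_{\rm d}=0$.
4. In the remaining cases of (iii), $J_{\rm d}$ always diverges but $J_{\rm s}$ need not.

Section 4 gives examples for items 1, 2 and 4.

Several ingredients of our proof have precedents. For $\Gamma=t_0t_0^{\rm T}$, the leading terms $Q$ and $Q+D$ of Appendix B are the coefficients in equations (B4) and (B2) of LBS, who also derive strict inequality from $\|C\|_2<1$. Viewing EnKF updates as affine maps that match two moments is standard (Calvello et al. 2022). Hoffmann et al. (2026) compare the stochastic filter with its moment-matched Gaussian counterpart in a weighted Wasserstein distance. Factoring a Gaussian out of a characteristic function is the classical first step of the Gram–Charlier and Edgeworth expansions (McCullagh 1987). What we add is the use of this factorization to obtain (3) and (4), the resulting proof, and the corrections.

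## 4. Examples

### a. The 1-dimensional case

Let $p=1$. Then $Q=\frac12BK\Gamma^2$, and the quantity $D$ of Appendix B equals $\frac3{16}K^2\Gamma^2$. By (B4) below, in both (i) and (ii),

$$
\frac{J_{\rm s}}{J_{\rm d}}\to\frac{8R}{8R+3}.
$$

So the first two parts hold as LBS state them when $p=1$.

The third part does not. For $S=1$, formula (3) reads

$$
J_{\rm s}=\frac{\frac12BKt^4+2(1-e^{-Bt^2/4})}{\sqrt{4\pi B}}\le\frac{(t^4+t^2)\sqrt R}{4\sqrt\pi}.
$$

Hence $J_{\rm s}\to0$ as $R\to0$.

### b. The 2-dimensional case

Let $U=I$ and $R=\operatorname{diag}(1,3)$, and let $e_1,e_2$ be the coordinate vectors. Take either $t=\lambda e_k$ with $S=I$, or $S=I+\lambda e_ke_k^{\rm T}$ with $t=0$. Then $\Gamma$ is a multiple of $e_ke_k^{\rm T}$, and the scalar calculation applies with $R_{kk}$ in place of $R$. The ratio tends to $8/11$ for $k=1$ and to $8/9$ for $k=2$. Thus the unrestricted limits in (i) and (ii) need not exist.

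Next take $S=\operatorname{diag}(\lambda,\lambda^{-6})$. Then $\|S\|_2\to\infty$ but $\|S\|_2^4\det S=1/\lambda$, and (B4) gives $J_{\rm s}/J_{\rm d}\to0$.

## 5. Conclusion

In the fully observed contaminated Gaussian model, the large-ensemble sensitivities of the two filters are given by the exact formulas (3) and (4). The advantage of the stochastic filter in the three regimes of LBS follows from these by elementary bounds. The same bounds show which clauses of the original statement need qualification. Finite ensembles and repeated assimilation cycles are not treated here.

## APPENDIX A

### Proof of Proposition 1

Both updates have the form $L_rx^{\rm f}+\zeta_r$, where $\zeta_r$ is Gaussian or constant and is independent of $x^{\rm f}$. We have $L_0=B$ for (STO) and $L_0=A$ for (DET). Fix $y$, let $f_r$ be either updated density, and put $\hat f_r(\xi)=\int e^{i\xi^{\rm T}x}f_r(x)\,dx$.

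Let $m_r$ be the characteristic function of $F_r$ divided by that of $N(\mu_r,P_r)$. By (2),

$$
m_r(\xi)=\{1-r+rw(\xi)\}\,e^{-rq(\xi)-r^2(t^{\rm T}\xi)^2/2}=1+r\,(w-1-q)(\xi)+O(r^2), \tag{A1}
$$

locally uniformly in $\xi$. Replacing the input $N(\mu_r,P_r)$ by $F_r$ multiplies the characteristic function of $L_rx^{\rm f}+\zeta_r$ by $m_r(L_r^{\rm T}\xi)$. The Gaussian input produces $N(\mu_r^{\rm a},P_r^{\rm a})$, so

$$
\hat f_r(\xi)=\exp\{i\xi^{\rm T}\mu_r^{\rm a}-\tfrac12\xi^{\rm T}P_r^{\rm a}\xi\}\;m_r(L_r^{\rm T}\xi).
$$

By (1) and (2), the derivatives of $K_r$, $\mu_r^{\rm a}$ and $P_r^{\rm a}$ at $r=0$ are $B\Gamma K$, $Bt+B\Gamma Ky$ and $B\Gamma B$. In view of (A1), all that is needed about $L_r$ is that $L_r\to L_0$. Therefore

$$
\partial_r\hat f_r(\xi)\big|_{r=0}=e^{i\xi^{\rm T}Ky-|C\xi|^2/2}\Big[i\xi^{\rm T}B\Gamma Ky+q(B\xi)+(w-1-q)(L_0^{\rm T}\xi)\Big]. \tag{A2}
$$

This is the Fourier transform of $\partial_rf_r|_{r=0}$. Indeed, $f_r$ is a mixture of two nondegenerate Gaussians whose weights and parameters are smooth in $r$. For small $r$, $|\partial_rf_r(x)|$ is therefore bounded by a fixed function $c_1e^{-c_2|x|^2}$, and we may differentiate under the integral.

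Now take the squared modulus of (A2) and average over $y$. Only the first term in the bracket involves $y$, and $Ky\sim N(0,K)$, so the cross term vanishes. Apply Plancherel's formula $\int|g|^2=(2\pi)^{-p}\int|\hat g|^2$ and substitute $z=C\xi$. Since $Z$ has density $\pi^{-p/2}e^{-|z|^2}$, we obtain

$$
\kappa J=E|K^{1/2}\Gamma CZ|^2+E\big|q(CZ)+(w-1-q)(L_0^{\rm T}C^{-1}Z)\big|^2 .
$$

The first term equals $Q$. For (STO) we have $L_0^{\rm T}C^{-1}=C$, so the two terms in $q$ cancel and (3) follows. For (DET) we have $L_0^{\rm T}C^{-1}=U^{\rm T}$. Replacing $Z$ by $UZ$, which has the same distribution, gives (4). □

## APPENDIX B

### Proof of Theorem 2

The definition of $w$ gives

$$
|w(z)|\le e^{|z|^2/2},\qquad E|w(Z)|^2=(\det S)^{-1/2}. \tag{B1}
$$

*Parts (i) and (ii).* Fix $R$, and let $(t,S)$ vary in any way such that $\gamma=\|\Gamma\|_F\to\infty$. All implied constants are independent of $(t,S)$. Since $\Gamma+I=tt^{\rm T}+S$, we have $|t|^2\le\gamma+1$. Put

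$$
W=\Gamma-A^{\rm T}\Gamma A,\qquad D=\tfrac14E(Z^{\rm T}WZ)^2 .
$$

Both $Q$ and $D$ are positive definite quadratic forms in the symmetric matrix $\Gamma$. For $Q$ this holds because $C$ and $K$ are invertible. For $D$ it holds because $W$ is symmetric and $\|W\|_F\ge(1-\|A\|_2^2)\gamma$. Hence $Q\asymp D\asymp\gamma^2$.

By (B1), $E|w(CZ)|^2\le Ee^{|CZ|^2}$, which is finite because $\|C\|_2<1$. So (3) gives

$$
\kappa J_{\rm s}=Q+O(1)\to\infty. \tag{B2}
$$

The last term of (4) is $E|w(Z)+h(Z)|^2$, where

$$
h(z)=\tfrac12z^{\rm T}Wz-1+it^{\rm T}(A-I)z .
$$

Squaring the real and imaginary parts gives $E|h(Z)|^2=D+O(\gamma)$. The coefficients of $h$ are $O(\gamma)$, so (B1) gives $E|w(Z)h(Z)|\le E\{e^{|Z|^2/2}|h(Z)|\}=O(\gamma)$. Therefore

$$
\kappa J_{\rm d}=Q+D+(\det S)^{-1/2}+O(\gamma). \tag{B3}
$$

Together, (B2) and (B3) yield

$$
\frac{J_{\rm d}}{J_{\rm s}}-1\sim\frac{D+(\det S)^{-1/2}}{Q}\asymp1+(\gamma^4\det S)^{-1/2}. \tag{B4}
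$$

In (i), $S$ is fixed and $\gamma\sim|t|^2$. In (ii), $\gamma\asymp\|S\|_2$. All the claims on upper and lower limits now follow from (B4). Along a ray, $(\det S)^{-1/2}$ is bounded and $\Gamma/\gamma$ converges. Since $D/Q$ is a positive continuous function of $\Gamma/\gamma$, the ratio $J_{\rm s}/J_{\rm d}$ has a limit in $(0,1)$.

*Part (iii).* Now $K\to I$, while $C$, $A$, $Q$ and $\kappa$ tend to zero. By (4),

$$
\kappa J_{\rm d}\to E|w(Z)-1-q(Z)|^2>0. \tag{B5}
$$

To see that the limit is positive, suppose that $w=1+q$ on $\mathbb R^p$, and hence on $\mathbb C^p$. Then the polynomial $1+q$ has no zero, so it is constant. This forces $t=0$ and $\Gamma=0$, which is the excluded case.

For the stochastic filter, put $a=Ct$ and

$$
\delta^2=\|C\Gamma\|_F^2+|a|^2=\operatorname{tr}(BM),
$$

so that $0<\delta\to0$. We have $w(Cz)=e^u$, where

$$
u=ia^{\rm T}z-\tfrac12z^{\rm T}(C\Gamma C-aa^{\rm T})z,\qquad \|C\Gamma C-aa^{\rm T}\|_F\le\|C\|_2\,\delta+\delta^2=o(\delta).
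$$

Once $\|B\|_2\le\frac12$, (B1) gives $|e^u|\le e^{|z|^2/4}$. The Taylor bound $|e^u-1-u|\le|u|^2\max(1,|e^u|)$ then shows that, uniformly in $z$,

$$
|w(Cz)-1-ia^{\rm T}z|\le o(\delta)\,(1+|z|^4)\,e^{|z|^2/4}.
$$

Hence $E|w(CZ)-1|^2=\frac12|a|^2+o(\delta^2)$. Also $Q=\frac12\|C\Gamma\|_F^2+o(\delta^2)$, since $K\to I$. By (3),

$$
\kappa J_{\rm s}\sim\tfrac12\operatorname{tr}(BM)\to0. \tag{B6}
$$

In the positive semidefinite order, $B$ lies between $R/(1+\|R\|_2)$ and $R$. Thus (B5) and (B6) prove (5).

It remains to read off when $\operatorname{tr}(RM)/(\det R)^{1/2}$ diverges. Along a ray it is a positive multiple of $\lambda^{p/2-1}$, which diverges exactly when $p\ge3$. For the unrestricted limit we may therefore assume $p\ge3$.

If $M$ has rank one, let $R$ have eigenvalue $\varepsilon^p$ on the range of $M$ and eigenvalue $\varepsilon$ on its orthogonal complement. The quotient is then $\varepsilon^{1/2}\operatorname{tr}M$, which tends to zero with $\varepsilon$.

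If $M$ has rank at least two, let $\rho_1\le\rho_2$ be the two smallest eigenvalues of $R$, and let $v$ be a unit eigenvector for $\rho_1$. Then $R-\rho_2(I-vv^{\rm T})$ is positive semidefinite and $\det R\le\rho_2^2\|R\|_2^{p-2}$. Hence

$$
\frac{\operatorname{tr}(RM)}{(\det R)^{1/2}}\ge(\operatorname{tr}M-\|M\|_2)\,\|R\|_2^{1-p/2}\to\infty. \qquad\square
$$
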